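# Trakhtenbrot's Theorem for Negated Infinitude

Claude

*Autonomous unpublished manuscript*

### Having an ω-Categorical Model is Σ¹₁-Complete

**Abstract.** Kirst and Larchey-Wendling classify finite satisfiability by signature. They read "finite" as "listable" and mention negated infinitude as an alternative. We carry out the classification for two forms of negated infinitude, interpreted in finite-support permutation models. If the domain must not map onto ℕ, the question is whether a sentence has an oligomorphic (finite or ω-categorical) model. We prove this Σ¹₁-complete for exactly those computable signatures that make finite satisfiability undecidable. The reason is a definability theorem: over a finite relational signature, a class of oligomorphic structures consists of the relativised reducts of the oligomorphic models of one sentence iff its set of theories is Σ¹₁. In particular, some sentence has ω-categorical models, none of which is hyperarithmetical. If the domain must merely not contain a copy of ℕ, equality-free satisfiability is decidable, Π⁰₁-complete or Σ¹₁-complete, depending on the signature. Our proofs are classical and not mechanised.

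## 1 Introduction

Trakhtenbrot showed in 1950 that finite satisfiability (FSAT) is undecidable, although it is enumerable [15]. Kirst and Larchey-Wendling mechanised this theorem in constructive type theory, together with the classification of the signatures for which it holds [9, 10]. Their setting forces a choice of what "finite" means. They ask for a list of all elements, and remark that other definitions, such as negated infinitude, need not be equivalent.

We ask what becomes of their classification under this other choice. A domain may be called infinite if it maps onto ℕ, or if ℕ injects into it. Under the axiom of choice both negations just mean finiteness. Without it, they admit new models of first-order sentences. Using permutation models to say which sentences can acquire such a model, we obtain two problems, OSAT (no surjection) and DSAT (no injection). For equality-free sentences, as in [9], the outcome is as follows. The FSAT column is the known one.

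| Signature | FSAT | OSAT | DSAT |
|---|---|---|---|
| monadic, or all relations nullary | decidable | decidable | decidable |
| otherwise, all functions nullary | Σ⁰₁-complete | Σ¹₁-complete | Π⁰₁-complete |
| all remaining cases | Σ⁰₁-complete | Σ¹₁-complete | Σ¹₁-complete |

The main work lies in OSAT, which asks whether a sentence has a finite or ω-categorical model. The usual encodings of computation are unavailable here. An ω-categorical structure has no successor function with arbitrarily long orbits. Its long paths can also be cut and spliced, so a model will contain configurations that no legitimate run reaches. We therefore use a machine that can recover from every configuration. A predimension argument then shows that all its runs, legitimate or not, fit into one ω-categorical structure.

Our contributions are the following:

- we show that, on oligomorphic structures in a finite relational signature, single sentences with auxiliary elements and relations express exactly the Σ¹₁ properties (Theorem 15, Corollary 16);
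- we give a sentence that has ω-categorical models, all with orbit growth beyond every hyperarithmetical function (Corollary 17);
- we classify OSAT and DSAT over all computable signatures (Theorem 20).

Section 2 fixes the problems and an amalgamation tool. Section 3 encodes unbounded search in a custom signature, and Section 4 constructs the required models. Section 5 derives the definability theorem and Section 6 the classification. Section 7 discusses related work.

## 2 Satisfiability under Negated Infinitude

We argue in ZFC. Structures are at most countable and, except for the coloured structures of Section 2.3, non-empty.

### 2.1 Two Notions of Finiteness

**Definition 1.** For a structure $M$ and a finite $A\subseteq M$, let $G_A$ be the group of automorphisms fixing $A$ pointwise. We call $M$

- *oligomorphic* if every $G_A$ has finitely many orbits on $M$;
- *Dedekind* if every $G_A$ has finitely many fixed points.

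Consider the Fraenkel–Mostowski model with atoms $M$, group $\mathrm{Aut}(M)$ and finite supports. Its maps between $M$ and ℕ are those invariant under some $G_A$. Hence $M$ is oligomorphic iff it does not map onto ℕ there, and Dedekind iff ℕ does not inject into it there.

Finite structures are oligomorphic, and oligomorphic structures are Dedekind. Moreover, $M$ is oligomorphic iff $\mathrm{Aut}(M)$ has finitely many orbits on each $M^k$. By the Ryll-Nardzewski theorem [6, Theorem 7.3.1], this holds iff $M$ is finite or ω-categorical, and the orbits then correspond to the $k$-types. This notion is not an artefact of permutation models: Walczak-Typke proved in ZF that an infinite set not mapping onto ℕ carries only structures with ω-categorical theories, in countable signatures [16]; see also [2].

**Fact 2.** *If $M$ is oligomorphic (resp. Dedekind), so is every structure on the same domain whose symbols are all invariant under one group $G_A$.*

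*Proof.* The stabiliser of $A'$ in the new structure contains $G_{A\cup A'}$. ∎

**Definition 3.** For an equality-free sentence $\varphi$ over a computable signature $\Sigma$, we write $\mathsf{OSAT}(\Sigma)\,\varphi$ if $\varphi$ has an oligomorphic model, and $\mathsf{DSAT}(\Sigma)\,\varphi$ if it has a Dedekind model.

In Sections 3 to 5 we allow equality. Section 6 removes it.

### 2.2 Analytic Sets

We use three results of Kleene on lightface Σ¹₁ sets [14]:

- Every Σ¹₁ set $\mathcal T\subseteq 2^{\mathbb N}$ has the form $\{t\mid \exists b\in\mathbb N^{\mathbb N}\,\forall n.\ (t{\restriction}n,b{\restriction}n)\in T\}$ for a primitive recursive tree $T$, computable from an index of $\mathcal T$.
- It is Σ¹₁-complete whether a primitive recursive tree on ℕ has an infinite branch.
- Σ¹₁ is closed under universal quantification over hyperarithmetical functions.

**Fact 4.** *Being oligomorphic and being Dedekind are Σ¹₁ properties of structures. Hence $\mathsf{OSAT}(\Sigma)$ and $\mathsf{DSAT}(\Sigma)$ are Σ¹₁.*

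*Proof.* Guess a countable list of automorphisms. Require that for each finite $A$ there is a finite $A'$ such that every element is mapped into $A'$ (resp. every element outside $A'$ is moved) by a listed automorphism fixing $A$. This condition is arithmetical. For satisfaction, also guess the elementary diagram. ∎

### 2.3 Coloured Amalgamation

Fix an oligomorphic relational structure $B$ and a further finite relational signature. A *coloured structure* is a structure $A$ in this signature together with a map $\pi:A\to B$. Its elements are called *vertices*, and embeddings preserve colours. We write $B\sqcup A$ for the disjoint union with the relations of both parts, a predicate $U$ naming $B$, and the graph of $\pi$. We need the following variant of Fraïssé's construction.

**Lemma 5.** *Let $\mathcal K$ be a non-empty class of finite coloured structures, invariant under isomorphism and under recolouring by $\mathrm{Aut}(B)$. Suppose that certain subsets $X$ of each member $A$ are designated as closed, written $X\le A$, in a way that is invariant under isomorphism and ignores colours. Assume:*

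1. *Closed subsets are in $\mathcal K$, the sets $\emptyset$ and $A$ are closed in $A$, the relation $\le$ is transitive, and $X\le A$ implies $X\le A'$ whenever $X\subseteq A'\le A$.*
2. *If $C\le A_1$ and $C\le A_2$, then $A_1$ and $A_2$ embed as closed subsets of one member of $\mathcal K$, by maps agreeing on $C$.*
3. *Any $k$ vertices of a member lie in a closed subset of size bounded in terms of $k$.*

*Then there is a chain $V_0\le V_1\le\cdots$ in $\mathcal K$ with union $V$ such that $B\sqcup V$ is oligomorphic. Moreover, the following extension property holds: if $A\le V_n$ and $A\le A'\in\mathcal K$, then $A'$ embeds over $A$ as a closed subset of some $V_m$.*

*Proof.* There are countably many isomorphism types in $\mathcal K$. So we can build the chain by solving all extension tasks in turn, using (2).

For $g\in\mathrm{Aut}(B)$, consider the uncoloured isomorphisms $h$ between closed subsets of members of the chain that satisfy $\pi h=g\pi$. Given such an $h$ and a vertex $v$, choose $V_n\ni v$ in which the domain of $h$ is closed. The recolouring of $V_n$ by $g$ lies in $\mathcal K$, so the extension property extends $h$ to $V_n$. The same applies to $h^{-1}$. By back-and-forth, $g\cup h$ extends to an automorphism of $B\sqcup V$.

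Now take a $k$-tuple, and enumerate a closed set of bounded size containing its vertices. The orbit of the tuple is determined by the uncoloured isomorphism type of this enumerated set, the positions of the tuple's vertices in it, and the $\mathrm{Aut}(B)$-orbit of its colours together with the tuple's entries from $B$. These data take finitely many values. ∎

## 3 Unbounded Search in a Custom Signature

Fix a finite relational signature $L$. For a structure $N$ with a unary predicate $U$, let $N^U$ be the $L$-structure induced on $U$.

**Definition 6.** A *search condition* is an infinitary sentence
$$\Phi=\bigwedge_{i\in\mathbb N}\forall\vec x_i\ \bigvee_{j\in\mathbb N}\exists\vec y_{ij}.\ \theta_{ij}(\vec x_i,\vec y_{ij}),$$
where the quantifier-free $L$-formulas $\theta_{ij}$ and their variable lists are given primitive recursively.

**Theorem 7.** *From a search condition $\Phi$ one can compute a first-order sentence $\varphi_\Phi$, in a finite relational signature extending $L\cup\{U\}$, such that:*

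1. *$N^U\models\Phi$ for every Dedekind model $N$ of $\varphi_\Phi$;*
2. *every oligomorphic model of $\Phi$ is $N^U$ for an oligomorphic model $N$ of $\varphi_\Phi$.*

*Proof.* The sentence is defined in Section 3.2. The two claims are Lemmas 9 and 13. ∎

Say that a list $\vec b$ *answers* a list $\vec a$ if, for each $i<|\vec a|$ and each assignment of entries of $\vec a$ to $\vec x_i$, some $\theta_{ij}$ with $j<|\vec b|$ is satisfied by assigning entries of $\vec b$ to $\vec y_{ij}$. This is a primitive recursive property of the atomic diagram of $(\vec a,\vec b)$. Since lists can be padded, $\Phi$ holds iff every list has an answer.

### 3.1 A Machine that Recovers from Every Configuration

Our machines run over an $L$-structure $B$ and have finitely many states and $r$ stacks. A stack consists of a sentinel from $B$ followed by a list over $B$, its *content*. It is *empty* if its content is, and then its top is the sentinel. Each state $q$ carries one instruction, with successor states $q'$ and $q''$ as needed:

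- $\mathsf{copy}(i,j)$ pushes the top of stack $j$ on stack $i$ and goes to $q'$.
- $\mathsf{pop}(i)$ pops stack $i$ and goes to $q'$. It blocks if the stack is empty.
- $\mathsf{test}$ evaluates either the emptiness of a stack or an atomic formula on the tops. It goes to $q'$ if the result is true and to $q''$ otherwise.
- $\mathsf{guess}$ either pushes an arbitrary element on stack 2 and goes to $q'$, or *declines* and goes to $q''$.
- $\mathsf{halt}$ stops.

*Loop programs* are built from copy and pop by sequencing, conditionals on tests, and loops "while stack $i$ is non-empty do $(P;\mathsf{pop}(i))$" in which $P$ never pushes on stack $i$. When started in **any** of its states on stacks of height at most $h$, a loop program exits or blocks within a number of steps bounded in terms of $h$. This follows by structural induction: a step increases a height by at most one, and a loop finishes its current round and then makes at most $h$ more.

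Using heights as counters, loop programs compute all primitive recursive functions [12]. They can also fetch a stack entry by position, moving the entries above it away and back. So we have the following two loop programs, which work without blocking whatever the sentinels and the other stacks contain.

- $\mathsf{refresh}$ clears stack 3, moves the content of stack 1 to stack 3 and back, and then does the same with stack 2.
- $\mathsf{check}$ decides whether the content of stack 2 answers that of stack 1. It records the verdict in the emptiness of stack 3 and restores stack 1.

The machine for $\Phi$, with initial state $q_0$, is:

```
repeat
    clear stack 2
    repeat  refresh; guess  until the guess declines
    check
until the verdict is positive
halt
```

Started in $q_0$ with $\vec a$ on stack 1, it never blocks, and it halts only if $\vec a$ has an answer. The calls to refresh change neither list. They are needed in Section 4, where they replace an ambiguous representation of a stack by an unambiguous one.

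Suppose now that $B\models\Phi$ is oligomorphic, and fix a shortest answer $w(\vec a)$ for each $\vec a$. Its length depends only on the orbit of $\vec a$. Hence there is a finite bound $\ell(n)$ on $|w(\vec a)|$ for $|\vec a|\le n$.

A guess made with contents $\vec a,\vec b$ on stacks 1 and 2 is *guided* if it pushes the next entry of $w(\vec a)$ when $\vec b$ is a proper prefix of $w(\vec a)$, and declines otherwise. A run, starting in any configuration, is *guided* if every guess directly preceded within the run by a complete execution of refresh is guided.

**Lemma 8.** *There is a function $g$ such that every guided run starting with stacks of height at most $h$ has at most $g(h)$ steps.*

*Proof.* If the run starts inside a loop program, it leaves that program or ends after boundedly many steps. From then on, loop programs are entered only at their beginning. So between them stack 1 always has the same content $\vec a$, of length bounded in terms of $h$.

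All guesses but the first are guided, so the current inner loop ends after at most $\ell(|\vec a|)+2$ guesses. If another round of the outer loop begins, it clears stack 2, makes only guided guesses, builds $w(\vec a)$, and halts. Thus the run consists of boundedly many single steps and executions of loop programs, each of bounded length. ∎

### 3.2 The Sentence

We add to $L$ a predicate $U$, whose complement is the set of vertices, and the graph of a colouring $\pi$. On vertices we have a unary $Z$, binary $S$ and $<$, and for each state $q$ relations $Q_q$ and $R_q$ of arities $r+1$ and $r+3$.

Informally, a stack is an $S$-path leading from its top to a sentinel in $Z$. The atom $Q_q(c,\vec x)$ describes a configuration with time stamp $c$ and pointers $\vec x$ to the tops. The relation $R_q$ records steps. We do not require $S$ to be functional.

A *$q$-trigger* is a tuple $t=(c,\vec x,y)$ such that $q$ is not halting, $Q_q(c,\vec x)$ holds, and $y$ satisfies the middle column below. A vertex $v$ is an *outcome* of $t$ if $c<v$, $S(v,y)$, and the right column holds. Here $\vec x[v/i]$ is $\vec x$ with its $i$-th entry replaced by $v$.

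| Instruction | Condition on $y$ | Condition on $v$ |
|---|---|---|
| $\mathsf{copy}(i,j)$ | $y=x_i$ | $Q_{q'}(v,\vec x[v/i])$ and $\pi v=\pi x_j$ |
| $\mathsf{pop}(i)$ | $S(x_i,y)$ | $Q_{q'}(v,\vec x[y/i])$ |
| $\mathsf{test}$ | $y=x_2$ | $Q_{q'}(v,\vec x)$ if the test is true, else $Q_{q''}(v,\vec x)$ |
| $\mathsf{guess}$ | $y=x_2$ | $Q_{q'}(v,\vec x[v/2])$ or $Q_{q''}(v,\vec x)$ |

Emptiness of stack $i$ is read as $Z(x_i)$, and atomic tests are evaluated at $\pi\vec x$. The sentence $\varphi_\Phi$ is the conjunction of four axioms.

- $\varphi_1$: The relations of $L$ live on $U$, and $Z,S,<,Q_q,R_q$ live on vertices. The colouring $\pi$ is a function from vertices to $U$, and $<$ is a strict linear order of the vertices. If $S(x,y)$, then $y<x$ and $\neg Z(x)$.
- $\varphi_2$: If $R_q(t,v)$, then $t$ is a $q$-trigger and $v$ is an outcome of it. For each $q$ and $t$ there is at most one such $v$.
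- $\varphi_3$: Every $q$-trigger $t$ is *served*, meaning that $R_q(t,v)$ holds for some $v$.
- $\varphi_4$: There is $z\in Z$ with $Q_{q_0}(z,z,\dots,z)$. Whenever $Q_{q_0}(c,\vec x)$ and $u\in U$, there is $v$ with $\pi v=u$, $S(v,x_1)$ and $Q_{q_0}(v,\vec x[v/1])$.

**Lemma 9.** *If $N$ is a Dedekind model of $\varphi_\Phi$, then $N^U\models\Phi$.*

*Proof.* Let $\vec a=a_1,\dots,a_n$ be a list over $U$. By $\varphi_4$ there are $z=p_0,p_1,\dots,p_n$ with $Z(z)$, $S(p_k,p_{k-1})$, $\pi p_k=a_k$ and $Q_{q_0}(p_n,p_n,z,\dots,z)$.

We simulate a run on input $\vec a$. Each stack is represented by a list of vertices that starts with $z$ and in which every later vertex has an $S$-edge to the previous one. By $\varphi_1$, only the first vertex of such a list is in $Z$. We maintain $Q_q(c,\vec x)$ for the current state $q$, the last entries $\vec x$ of the lists, and a stamp $c$.

Unless $q$ is halting, these data determine a trigger, where for a pop we take as $y$ the penultimate vertex of the list. The unique $v$ serving it is the next stamp, and we update the lists according to the table. At a guess, we push $v$ iff the first alternative holds.

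By uniqueness and induction, every stamp is fixed by $G_{\{p_0,\dots,p_n\}}$. The stamps increase strictly and $N$ is Dedekind, so the run is finite. It does not block, so it halts. Hence $\vec a$ has an answer. ∎

## 4 Constructing Oligomorphic Models

Fix an oligomorphic $B\models\Phi$, with $w$ and $g$ as in Section 3.1. A *diagram* is a finite coloured structure $A$ such that $B\sqcup A\models\varphi_1\wedge\varphi_2$. It is *complete* if $\varphi_3$ holds as well. Substructures of diagrams are diagrams. An *edge* is a true atom with symbol $S$, $Q_q$ or $R_q$.

### 4.1 Completing Diagrams

Suppose that exactly one maximal $S$-path starts at a vertex $x$, and that it ends in $Z$. We then say that $x$ *denotes* the list of colours along this path, read backwards and without the sentinel.

A *completion step* picks an unserved $q$-trigger $t=(c,\vec x,y)$ and adds a vertex $v\notin Z$ above all others. It adds exactly three edges: $R_q(t,v)$, $S(v,y)$, and one $Q$-edge making $v$ an outcome. The remaining choices are made as follows.

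- At a guess, suppose that $x_1,x_2$ denote $\vec a,\vec b$ and that $\vec b$ is a proper prefix of $w(\vec a)$. Then take the first alternative and colour $v$ by the next entry of $w(\vec a)$. At every other guess, take the second alternative.
- If the colour of $v$ is not prescribed by this rule or by a copy, put $\pi v=\pi c$.

The result is again a diagram. In a sequence of such steps, we call the added vertices *new*, and we call $t$ *the trigger of* $v$. Every edge containing a new vertex was created together with its greatest vertex. A new vertex has exactly one $S$-successor, and no vertex gains an $S$-successor later.

The following bound does not depend on the surrounding diagram.

**Lemma 10.** *There is a monotone function $G$ with $G(n)\ge n$ and the following property. Let $A$ arise from a diagram by finitely many completion steps, and let $Y\subseteq Y'\subseteq A$. Suppose that every vertex of $Y'\setminus Y$ is new, lies above all of $Y$, and has its trigger inside $Y'$. Then $|Y'|\le G(|Y|)$.*

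*Proof.* Let $v\in Y'\setminus Y$. The $Q$-edge used by its trigger either lies inside $Y$, or was created with a smaller vertex of $Y'\setminus Y$. Iterating, we find a *chain* $v_1,\dots,v_n=v$ in $Y'\setminus Y$: the trigger of $v_1$ uses a $Q$-edge inside $Y$, and the trigger of $v_{s+1}$ uses the $Q$-edge created with $v_s$. We claim that the chain describes a guided run.

Follow the $i$-th pointer along the chain. A push replaces it by a new vertex whose only $S$-successor is the former pointer. So a pop at such a vertex undoes the corresponding push. The remaining pops follow an $S$-path $p_0>p_1>\dots>p_m$ from the initial pointer $p_0\in Y$. This path lies in $Y'$, and hence in $Y$ because it descends.

Take $\pi p_m,\dots,\pi p_0$ as the initial stack $i$. If $Z(p_m)$, its sentinel is $\pi p_m$; otherwise put an extra sentinel underneath. At every step, the top of the stack is then the colour of the pointer. The stack is empty iff the pointer is in $Z$, because vertices with an $S$-successor are not in $Z$. Thus the chain describes a run starting with heights at most $|Y|+1$.

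Once a stack has been empty, its pointer denotes its content for the rest of the chain. Indeed, its path then consists of new vertices followed by a vertex in $Z$. A complete refresh empties both stack 1 and stack 2 at some point, so every later guess is guided. This proves the claim, and Lemma 8 gives $n\le g(|Y|+1)$.

Each trigger is served only once. A chain is therefore determined by its first $Q$-edge, its length, and the vertices of $Y$ chosen at pops. The number of chains is thus bounded in terms of $|Y|$, and so is $|Y'|$. ∎

Taking for $Y$ the whole initial diagram, we see that every sequence of completion steps is finite. A maximal sequence ends in a complete diagram, which we call a *completion*.

### 4.2 Bounding Closed Sets

Termination alone is not enough: we will amalgamate and complete infinitely often, and need bounds that survive all these rounds. For this we use a predimension in the style of Hrushovski [7]. For a subset $X$ of a diagram $A$, put
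$$\delta(X):=3|X|-\text{the number of edges inside }X.$$
Call $X$ *closed*, written $X\le A$, if $\delta(Y)>\delta(X)$ whenever $X\subsetneq Y\subseteq A$.

**Fact 11.**

1. *If $X\le A$ and $Y\subseteq A$, then $X\cap Y\le Y$.*
2. *The relation $\le$ is transitive.*
3. *Every $X\subseteq A$ lies in a closed $X'$ with $\delta(X')\le\delta(X)$.*
4. *If $X\le A$, the tuple $t$ lies in $X$, and $R_q(t,v)$, then $v\in X$.*

*Proof.* Counting edges gives $\delta(W\cup X)+\delta(W\cap X)\le\delta(W)+\delta(X)$.

1. For $X\cap Y\subsetneq W\subseteq Y$ we get $\delta(W)-\delta(X\cap Y)\ge\delta(W\cup X)-\delta(X)>0$.
2. Let $X\le Y\le A$ and $X\subsetneq W\subseteq A$. By (1), $\delta(W)\ge\delta(W\cap Y)\ge\delta(X)$, and one of these inequalities is strict.
3. Among the supersets of $X$ with least $\delta$, take a maximal one.
4. Otherwise, by $\varphi_2$, adding $v$ to $X$ adds at least three edges and does not increase $\delta$. ∎

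Put $H(n):=G(n+1)$, and define a monotone function $F$ by
$$F(0):=0,\qquad F(k):=H^{k+1}\bigl(2F(k-1)+1\bigr),$$
where the exponent denotes iteration. Let $\mathcal K$ be the class of complete diagrams in which every subset $X$ satisfies
$$\delta(X)\ge0\quad\text{and}\quad|X|\le F(\delta(X)).\tag{1}$$

**Lemma 12.** *Let $A_0$ be a diagram, and let $A_1,A_2\le A_0$ be members of $\mathcal K$ that together cover all but at most one vertex of $A_0$. Then every completion $A$ of $A_0$ lies in $\mathcal K$, and $A_1,A_2\le A$.*

*Proof.* For $X\subseteq A$, call a new vertex of $X$ *detached* if its trigger is not contained in $X$. At most two of the three edges created with a detached vertex lie inside $X$. Writing $d(X)$ for the number of detached vertices, we obtain
$$\delta(X)\ge\delta(X\cap A_0)+d(X).\tag{2}$$

We first show $A_i\le A$. Let $A_i\subsetneq X\subseteq A$. If $X\cap A_0\ne A_i$, then $\delta(X)>\delta(A_i)$ by (2) and $A_i\le A_0$. Otherwise consider the least new vertex of $X$. If its trigger were inside $X$, it would be inside $A_i$, where all triggers were already served. So this vertex is detached, and (2) again gives $\delta(X)>\delta(A_i)$.

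It remains to verify (1) for a set $X$ contained in neither $A_1$ nor $A_2$. Put $k:=\delta(X)$. By Fact 11(1), each $X\cap A_i$ is a proper closed subset of $X$, so $0\le\delta(X\cap A_i)\le k-1$. Hence $k\geq 1$ and
$$|X\cap A_0|\le 2F(k-1)+1.$$
Also $\delta(X\cap A_0)\ge\delta(X\cap A_1)\ge0$, so (2) gives $d(X)\le k$.

Let $d_1<\dots<d_j$ be the detached vertices. For $s<j$, let $X_s$ consist of the vertices of $X$ below $d_{s+1}$, and put $X_j:=X$. Lemma 10 applies to the pair $X\cap A_0\subseteq X_0$, and to each pair $X_{s-1}\cup\{d_s\}\subseteq X_s$. Therefore
$$|X|\le H^{j+1}(|X\cap A_0|)\le F(k).\qquad∎$$

### 4.3 Passing to the Limit

**Lemma 13.** *There is an oligomorphic model $N$ of $\varphi_\Phi$ with $N^U=B$.*

*Proof.* We check the hypotheses of Lemma 5 for $\mathcal K$. Membership in $\mathcal K$ depends on colours only through atomic formulas of $B$, so it is invariant under recolouring by $\mathrm{Aut}(B)$. The answers $w$ need not be invariant, since the definition of $\mathcal K$ uses only the numerical function $F$.

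Hypothesis (1) follows from Fact 11: closed subsets are complete by item (4), and $\emptyset$ is closed because $F(0)=0$. Hypothesis (3) holds with the bound $F(3k)$, by item (3).

For hypothesis (2), let $A_1\cap A_2=C$ be closed in both. Form the union $A_0$ without further edges, and give it any linear order extending both orders. If a trigger is served on both sides, it lies in $C$. Both serving vertices then lie in $C$ by Fact 11(4), so they coincide. Thus $A_0$ is a diagram. For $A_1\subsetneq X\subseteq A_0$ we have
$$\delta(X)-\delta(A_1)=\delta(X\cap A_2)-\delta(C)>0.$$
So $A_1\le A_0$, and likewise $A_2\le A_0$. By Lemma 12, a completion of $A_0$ is the required amalgam.

Lemma 5 now gives an oligomorphic $N:=B\sqcup V$. It satisfies $\varphi_1,\varphi_2,\varphi_3$, since each $B\sqcup V_n$ does.

For the first half of $\varphi_4$, take a single vertex $z\in Z$ with the single edge $Q_{q_0}(z,\dots,z)$. Its predimension is 2, so Lemma 12 applies with $A_1=A_2=\emptyset$. Its completion therefore embeds in $V$.

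For the second half, let $Q_{q_0}(c,\vec x)$ hold in $V_n$, and let $u\in B$. Add to $V_n$ a greatest vertex $v\notin Z$ of colour $u$, with the two required edges. This raises $\delta$ by one, so $V_n$ is closed in the resulting diagram. By Lemma 12 with $A_1=A_2=V_n$ and the extension property, its completion embeds in $V$ over $V_n$. ∎

## 5 Definability Results

Search conditions speak about finitely many relations. To let them speak about all definable relations, we use a variant of Hrushovski's encoding into a finite signature [6, Section 7.4].

Consider structures coloured in $M$, with unary relations $\mathsf{First},\mathsf{Last}$ and binary relations $\mathsf{Next},\mathsf{Link}$. To avoid a clash with Section 3, we write $U_0$ and $\pi_0$ for the predicate naming $M$ and for the colouring. For $n\ge1$, let $\gamma_n(x_1,\dots,x_n)$ be the formula
$$\exists v_1\dots v_n.\ \mathsf{First}(v_1)\wedge\mathsf{Last}(v_n)\wedge\bigwedge_{i<n}\mathsf{Next}(v_i,v_{i+1})\wedge\bigwedge_{i<j}\mathsf{Link}(v_i,v_j)\wedge\bigwedge_i\pi_0v_i=x_i.$$

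**Lemma 14.** *Let $M$ be an oligomorphic relational structure, and let $P_n\subseteq M^n$ be $\mathrm{Aut}(M)$-invariant for each $n\ge1$. Then there is an oligomorphic $M\sqcup W$ in which each $\gamma_n$ defines $P_n$.*

*Proof.* Apply Lemma 5 to the finite coloured structures in which each $\gamma_n$ defines a subset of $P_n$, declaring all subsets closed. Amalgams can be formed without further relations: the witnesses of $\gamma_n$ are pairwise linked, so they lie on one side.

For $\vec a\in P_n$, take $n$ vertices with exactly the relations and colours displayed in $\gamma_n(\vec a)$. This structure has only one Next-path from First to Last. So it belongs to the class and embeds in the limit. ∎

**Theorem 15.** *Let $L$ be a finite relational signature and $\mathcal T$ a Σ¹₁ set of complete $L$-theories. From an index of $\mathcal T$ one can compute a sentence $\varphi$, in a finite relational signature extending $L\cup\{U_0\}$, such that:*

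1. *the $L$-structure $N^{U_0}$ has its theory in $\mathcal T$ for every Dedekind model $N$ of $\varphi$;*
2. *every oligomorphic $M$ with theory in $\mathcal T$ is $N^{U_0}$ for an oligomorphic model $N$ of $\varphi$.*

*Proof.* Write formulas using $\neg,\wedge,\exists$, and enumerate the $L$-sentences as $\psi_0,\psi_1,\dots$. Identify theories with their characteristic functions, and let $T$ be a primitive recursive tree for $\mathcal T$ as in Section 2.2.

Assign distinct positive codes, primitive recursively, to all $L$-formulas and all pairs $(i,m)\in\mathbb N^2$. Let the code of a formula exceed its number of free variables. If $\psi(\vec x)$ has code $n$, put $[\psi](\vec x):=\exists\vec y.\,\gamma_n(\vec x,\vec y)$. If $(i,m)$ has code $n$, put $\beta_{i,m}:=\exists\vec y.\,\gamma_n(\vec y)$. All these formulas are existential.

Let $\Phi$ state the following, with free variables ranging over $U_0$.

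- (a) $U_0$ is non-empty, and exactly one of $[\psi]$ and $[\neg\psi]$ holds.
- (b) $[\psi]\leftrightarrow\psi$ for atomic $\psi$, and always $[\psi\wedge\chi]\leftrightarrow[\psi]\wedge[\chi]$ and $[\exists y\,\psi]\leftrightarrow\exists y\in U_0.\,[\psi]$.
- (c) $\bigvee_m\beta_{i,m}$ for every $i$.
- (d) $\neg\bigwedge_{i<n}\bigl([\psi_i^{\tau(i)}]\wedge\beta_{i,\sigma(i)}\bigr)$ for every pair $(\tau,\sigma)\notin T$ of length $n$, where $\psi^1:=\psi$ and $\psi^0:=\neg\psi$.

Each clause splits into implications from an existential formula to a countable disjunction of existential formulas. So $\Phi$ can be written as a search condition. Take $\varphi:=\varphi_\Phi$.

For (1), Theorem 7 gives $N^U\models\Phi$. By (a), (b) and induction, $[\psi]$ defines the truth of $\psi$ in $N^{U_0}$. By (c) there is a least $b(i)$ such that $\beta_{i,b(i)}$ holds. By (d), the theory of $N^{U_0}$ and the function $b$ form a branch of $T$.

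For (2), choose $b$ witnessing that the theory of $M$ is in $\mathcal T$. If $n$ codes $\psi$, let $P_n$ be the relation defined by $\psi$ in $M$, padded with dummy arguments. If $n$ codes a pair $(i,b(i))$, let $P_n:=M^n$. Let all other $P_n$ be empty. Lemma 14 gives an oligomorphic model of $\Phi$ whose $U_0$-part is $M$, and Theorem 7 extends it to an oligomorphic model of $\varphi$. ∎

**Corollary 16.** *Let $L$ be finite and relational. An isomorphism-closed class of oligomorphic $L$-structures is the class of $U_0$-parts of the oligomorphic models of some sentence iff its set of theories is Σ¹₁.*

*Proof.* Necessity follows as in Fact 4. For sufficiency apply Theorem 15. The $U_0$-part of an oligomorphic structure is oligomorphic, and so is determined up to isomorphism by its theory. ∎

**Corollary 17.** *There is a sentence that has ω-categorical models, in each of which the number of orbits on $k$-tuples eventually exceeds every hyperarithmetical function of $k$. None of these models has a hyperarithmetical presentation.*

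*Proof.* Let $L$ consist of $U_0$, $\pi_0$ and the four relations of Lemma 14. Let $\mathcal T$ be the set of ω-categorical complete $L$-theories whose number of $k$-types eventually exceeds every hyperarithmetical function. By Section 2.2, $\mathcal T$ is Σ¹₁.

To see that $\mathcal T\ne\emptyset$, choose $f\ge1$ eventually exceeding each of the countably many hyperarithmetical functions. Consider the finite structures whose injective $k$-tuples are partitioned among $f(k)$ relation symbols, for each $k\ge1$. Their Fraïssé limit is oligomorphic. Pad its relations to distinct arities, apply Lemma 14, and take the $L$-reduct. This structure is oligomorphic and has at least $f(k)$ many $k$-types.

Now apply Theorem 15. A model has at least as many orbits on $k$-tuples as its $U_0$-part. Finally, a hyperarithmetical structure has a hyperarithmetical theory. If it is ω-categorical, its orbit-counting function is arithmetical in that theory, and hence hyperarithmetical. ∎

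## 6 Signature Classification

We return to equality-free sentences over a fixed signature. The first lemma is a standard incidence encoding.

**Lemma 18.** *From a sentence $\varphi$ with equality, over finitely many relations of positive arity, one can compute an equality-free sentence $\varphi^E$ over one binary relation $E$. Every model $N$ of $\varphi$ yields a model $N^E$ of $\varphi^E$, and every model $K$ of $\varphi^E$ yields a model $K^\downarrow$ of $\varphi$. Both constructions preserve being oligomorphic.*

*Proof.* Replace equality by a symbol $\equiv$ and add the congruence axioms, as in [9]. By repeating arguments, assume that all symbols $P_1,\dots,P_s$ have the same arity $n$. Let $D(x)$ say that $x$ is a sink of $E$. Translate $P_j(\vec x)$ as follows: there is an $E$-path $u_1,\dots,u_{n+j}$ with a loop at its last vertex, no loop at its penultimate vertex, and $E(u_i,x_i)$ for $i\le n$. Relativise the quantifiers of the sentence to $D$, and add $\exists x.\,D(x)$.

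The digraph $N^E$ has the elements of $N$ as sinks. For each tuple in $P_j$ it has a separate path with exactly the edges just described. Any witnessing path for sinks $\vec x$ is an end segment of one of these paths. It is the whole path, since $u_n$ has an edge to a sink. Hence the translation defines $P_j$. Conversely, $K^\downarrow$ is the set of sinks of $K$ modulo $\equiv$.

The vertices of $N^E$ are tuples of bounded length over $N$ with finitely many tags, and $K^\downarrow$ is a definable quotient of a definable set. In both cases, the original automorphism group acts with finitely many orbits on $k$-tuples. ∎

Quotients need not preserve being Dedekind. The next lemma exploits this.

**Lemma 19.** *Let $M$ have relations and one unary function $s$, and suppose that every element reaches a fixed point of $s$. Then some Dedekind structure satisfies the same equality-free sentences as $M$.*

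*Proof.* Let $d(a)$ be the number of steps from $a$ to its fixed point. Take all pairs $(a,\sigma)$ with $\sigma\in\mathbb N^{d(a)+1}$, and pull the relations back along the projection to $M$. Let $s$ fix $(a,\sigma)$ if $d(a)=0$. Otherwise let it apply $s$ to $a$ and delete the last entry of $\sigma$. The projection is onto, commutes with $s$, and preserves and reflects relations. So it preserves and reflects equality-free formulas.

A finite set $A$ has a finite closure under $s$. Given $(a,\sigma)$ outside this closure, change the last entry of $\sigma$ to get another element outside it. Swapping the trees of iterated $s$-preimages of these two elements gives an automorphism that fixes $A$ and moves $(a,\sigma)$. ∎

Call $\Sigma$ *tame* if all its arities are at most 1, or if all its relation symbols are nullary.

**Theorem 20 (Classification).** *Let $\Sigma$ be a computable signature.*

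1. *If $\Sigma$ is tame, then $\mathsf{OSAT}(\Sigma)=\mathsf{DSAT}(\Sigma)=\mathsf{FSAT}(\Sigma)$ is decidable.*
2. *If $\Sigma$ is not tame, then $\mathsf{OSAT}(\Sigma)$ is Σ¹₁-complete. This remains true if finite models are excluded.*
3. *If $\Sigma$ is not tame and all its function symbols are nullary, then $\mathsf{DSAT}(\Sigma)$ is ordinary satisfiability, and hence Π⁰₁-complete.*
4. *If $\Sigma$ is not tame and has a function symbol of positive arity, then $\mathsf{DSAT}(\Sigma)$ is Σ¹₁-complete.*

*Proof.* The Σ¹₁ upper bounds are Fact 4.

(1) Every satisfiable equality-free sentence with at most unary symbols has a finite model, by the theorem of Löb and Gurevich [3, Section 6.2]. If all relations are nullary, one element suffices. So the three problems agree, and FSAT is decidable in these cases [9].

(2) Given a primitive recursive tree $T$ on ℕ, let $\mathcal T$ contain the theory of infinite sets if $T$ has an infinite branch, and be empty otherwise. This set is Σ¹₁ uniformly in $T$. Theorem 15 and Lemma 18 give a sentence over $E$ that has no finite model, and has an oligomorphic model iff $T$ has an infinite branch.

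Since $\Sigma$ is not tame, it has an at least binary relation $P$, or a unary relation $Q$ and an at least binary function $f$. Replace $E(x,y)$ by $P(x,y,\dots,y)$ or by $Q(f(x,y,\dots,y))$ accordingly. By Fact 2, an oligomorphic model of the new sentence defines one of the old.

For the converse, interpret $P$ by $E$ on its first two arguments. In the second case, choose in $N^E$ a vertex $e_1$ with a loop and a vertex $e_0$ without one. Let $Q$ be the set of vertices with a loop, and let $f(x,y,\dots)$ be $e_1$ if $E(x,y)$ and $e_0$ otherwise. Interpret unused relations as empty and unused functions as one fixed constant. Fact 2 applies again.

(3) Apply Lemma 19 to the relational part of a countable model, with $s$ the identity. Interpret the finitely many constants occurring in the sentence by preimages of their values, and all others by one fixed element. The result is Dedekind by Fact 2. Satisfiability with an at least binary relation is Π⁰₁-complete [3].

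(4) Let $\chi_T$ be a relational sentence stating Robinson arithmetic, that $<$ is a strict order with $x<x+1$, and that an extra relation is the graph of an infinite branch of $T$. Let $\mathrm{pred}(x,y)$ say that $x=y+1$ or $x=y=0$. Consider
$$\chi_T^E\ \wedge\ \forall x.\ D(x)\to D(sx)\wedge\mathrm{pred}^E(x,sx).$$
In a Dedekind model $K$, the forward $s$-orbit of any $x$ is finite, since $G_{\{x\}}$ fixes it pointwise. For a sink $x$, its image in $K^\downarrow$ descends strictly until it reaches 0. Hence $K^\downarrow$ is the standard model, and $T$ has an infinite branch.

Conversely, let $N$ be the standard model expanded by a branch. On $N^E$, let $s$ be the predecessor on sinks and the identity elsewhere. Lemma 19 gives a Dedekind model, in which $x$ has a loop iff $sx$ has one.

Translate $E$ as in (2), and translate $sx$ as $f(x,\dots,x)$. If $P$ is available, take any function symbol $f$ of positive arity and let it apply $s$ to its first argument. Otherwise interpret $Q$ and $f$ as in (2), except that $f(x,y,\dots):=sx$ when $x=y$. By the observation on loops, $Q(f(x,y,\dots,y))$ still defines $E$. Fact 2 gives both directions. ∎

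By Theorem 15, the existence of a Dedekind model is Σ¹₁-hard for relational sentences with equality. By item (3), it is Π⁰₁ without equality. So the elimination of interpreted equality in [9] has no general counterpart for Dedekind models.

## 7 Discussion

The closest complexity results concern a given complete theory. Lempp and Slaman showed that ω-categoricity of a decidable theory is Π⁰₃-complete [11], and Ivanov obtained the same in a finite signature [8]. Our input is instead a single sentence, and we quantify over its completions. Peretyat'kin determined the complexity of many semantic classes of sentences [13], but we know of no earlier determination for the sentences with an ω-categorical model.

Corollary 16 parallels the theorem of Kleene and of Craig and Vaught on finite axiomatisability with additional predicates [4]. Their method introduces enough arithmetic to destroy ω-categoricity. Ours preserves it, and uses it to express infinite disjunctions.

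Several ingredients are borrowed. Predimensions with a control function are due to Hrushovski [7]; see [1] for a recent account and an application to undecidable constraint satisfaction problems. Machines that halt from every configuration go back to Davis [5], and our completion is a form of the chase from database theory. The step that joins these ideas is Lemma 12, where the control function is defined from the running time of the machine.

Two questions remain open. First, Theorem 15 does not make the sentence complete, so it does not determine the complexity of being an axiom for an ω-categorical theory. Second, we have interpreted negated infinitude in classical mathematics without choice. We do not know whether the classification stays the same when the interpretation ranges over arbitrary models of constructive type theory.
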